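# More competitors can mean wider spreads: simultaneous recalibration in OTC financial markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common remedy for collusive effects among pricing algorithms is to add competitors. We show that this remedy can backfire in the Gaussian over-the-counter market studied by Cartea, Chang, Mroczka, and Oomen (2022). Let $N$ be the number of liquidity providers and $\sigma$ the size of their idiosyncratic pricing errors. We work in the limit $\sigma\sqrt{\log N}\to0$. For large $N$, the widest rationalisable half-spread exceeds break-even by $(\theta+o(1))N\sigma$, with $\theta=0.2032\ldots$, until it reaches the monopoly level. If $N\sigma\to0$, providers who best respond to recent market conditions price with an efficiency that tends to 100%. Once $\theta N\sigma$ exceeds the gap between break-even and monopoly by a fixed margin, providers who all recalibrate on the same dates can cycle forever and earn more than half of the monopoly profit. They do so from all but an exponentially small share of initial spreads. This happens on intervals of $\sigma$ close to any value beyond the threshold, and for most $\sigma$ when $N$ outgrows every power of $1/\sigma$. With long enough samples, the cycle arises with high probability when each provider fits the correct model to its own data by maximum likelihood.

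## 1 Introduction

A trader in an over-the-counter (OTC) market chooses how many liquidity providers (LPs) compete for their flow. Cartea, Chang, Mroczka, and Oomen (2022), henceforth CCMO, study this market when algorithms set the spreads. Against static rivals, they find that fitting the market model by maximum likelihood locates the best spread much faster than bandit algorithms do. They illustrate that two LPs who best respond to each other arrive at the competitive spread. Some bandit algorithms do sustain wider spreads although undercutting would pay, which CCMO call pseudo collusion, but in their experiments this fades as LPs are added. They therefore treat two LPs as the hardest case for competition.

This paper asks how far those conclusions extend. We let every LP use the model-based method and refit it periodically. The effect of the number of competitors is then reversed.

We prove two results. Both concern a small idiosyncratic pricing error $\sigma$, in the sense that $\sigma\sqrt{\log N}\to0$. The first determines how wide spreads can stay when LPs best respond to recent play. For large $N$, each additional LP raises the widest rationalisable half-spread by about $0.2032\,\sigma$, and the upper and lower bounds match until the monopoly level is reached. Panels with $N\sigma\to0$ are therefore competitive, whatever the order in which LPs revise.

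The second result is an example that attains the bound at the monopoly level. Suppose that all LPs recalibrate on the same dates. For suitable $\sigma$ beyond the threshold, they undercut one another from the monopoly spread down to near break-even, widen together, and start again. Their long-run profit exceeds half of the monopoly profit, while the symmetric equilibrium profit tends to zero. If $N$ outgrows every power of $1/\sigma$, most values of $\sigma$ are suitable.

The cause is the winner's curse (Capen, Clapp, and Campbell, 1971). Each LP correctly calculates that one more cut would pay if its rivals stood still. When all of them make that cut, the trade goes to the LP with the worst of $N$ pricing errors, and it loses money. A small widening does not repair this, because an LP that widens a little wins only when its own error is larger still. The first profitable half-spread is of order $N\sigma$ above break-even.

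Existing results mostly point the other way. Adaptive learning converges in supermodular price games with a unique equilibrium (Milgrom and Roberts, 1990). Bichler, Durmann, and Oberlechner (2024) show that mean-based algorithms approach the correlated rationalisable set, and that this set is close to equilibrium in standard Bertrand models. The Bertrand profits available to no-regret learners decay rapidly with the number of firms (Nadav and Piliouras, 2010). Onger and Foscari (2026) obtain competitive prices for market makers with no internal regret. Estimation-based pricing can be supra-competitive when firms leave their rivals out of the model (Cooper, Homem-de-Mello, and Kleywegt, 2015; Hansen, Misra, and Pai, 2021). With linear demand, however, Wu and Zeevi (2026) prove that correctly specified sellers reach the competitive outcome. The LPs in our example are correctly specified, and they cycle although a pure equilibrium exists.

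Several ingredients have precedents. Price cycles go back to Edgeworth (1925). They appear in Maskin and Tirole (1988) and, for myopic software agents, in Kephart, Hanson, and Greenwald (2000). Theocharis (1960) observed that adding firms destabilises simultaneous Cournot adjustment. Dennert (1993) showed that adverse selection can widen equilibrium spreads as market makers are added. Rationalisable bids are studied by Battigalli and Siniscalchi (2003), and by Dekel and Wolinsky (2003), who find that many bidders force competitive bids under private values. To our knowledge, the linear law, its constant, and the resulting cycle with profits of monopoly order are new.

Section 2 sets out the model and Section 3 the quoting rule. Section 4 contains the two theorems, Section 5 discusses their scope, and Section 6 concludes. All proofs are in Appendix A.

## 2 The OTC market model

We use the model of Oomen (2017) as specified by CCMO, written in half-spreads. In each period, LP-$i$ estimates the true price with error
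$$m_i=\tau u_0+\sigma u_i,\qquad i=1,\dots,N,$$
and quotes a bid and an ask at distance $h_i$ from its estimate. The trader has error $\omega_Tu_T$ and reservation half-spread $h_T$. All the $u$'s are independent standard normals, drawn afresh each period. The trader has demand with probability $\delta>0$, and that demand is to buy with probability $\delta_B\in(0,1)$. They deal on the best quote if it beats their reservation price. In CCMO's notation, $s_i=2h_i$, $\tau=\omega\sqrt\rho$ and $\sigma=\omega\sqrt{1-\rho}$.

We fix $\tau>0$, $\omega_T>0$ and $h_T$, and vary $N\ge2$ and $\sigma>0$. Buying and selling are symmetric, and we report valuations divided by $\delta$. Write $\phi$ and $\Phi$ for the normal density and distribution function, $\bar\Phi=1-\Phi$, and $\lambda=\phi/\bar\Phi$.

The LP with the smallest $q=h_i+\sigma u_i$ shows the best ask. Given $q$, its expected reward is
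$$r(q)=\mathbb E\big[(q+\tau u_0)\mathbb 1_{q+\tau u_0<h_T+\omega_Tu_T}\big]=\bar\Phi(z)\Big(q-\frac{\tau^2}{\nu}\lambda(z)\Big),\tag{1}$$
where $\nu^2=\tau^2+\omega_T^2$ and $z=(q-h_T)/\nu$. This function depends on neither $N$ nor $\sigma$.

**Lemma 1 (Value of the best quote)** *The function $r$ has a unique zero $a_0>0$ and a unique critical point $a_1>a_0$, which is its maximum. It is log-concave on $(a_0,\infty)$, its first three derivatives are bounded, and $r''<0$ on $[a_0,a_1]$. Moreover, $r(a_0+v)\le-r(a_0-v)$ for all $v>0$.*

**Proof** In Appendix A.

We call $a_0$ the break-even level and $a_1$ the monopoly level, and set $\Delta=a_1-a_0$. LP-$i$ chooses from its own range $[0,\bar h_i]$, where $a_1+2\eta\le\bar h_i\le\bar h$. The numbers $\bar h$ and $\eta>0$ are fixed, and $\eta$ may be as small as we like. Throughout, $c,C>0$ denote constants that depend only on $\tau,\omega_T,h_T,\eta,\bar h$, and $\asymp$ denotes equality up to such factors.

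An LP that quotes $h$ against rival half-spreads $\mathbf y=(y_1,\dots,y_{N-1})$ has valuation
$$V(h;\mathbf y)=\int r(h+\sigma u)\phi(u)G(u)\,du,\qquad G(u)=\prod_j\bar\Phi\Big(u-\frac{y_j-h}{\sigma}\Big).\tag{2}$$
Since $r$ is Lipschitz, the LPs' joint profit at a profile $\mathbf h$ is
$$\Pi(\mathbf h)=\mathbb E\,r\big(\min_i(h_i+\sigma u_i)\big)=r(\min_ih_i)+O\big(\sigma\sqrt{\log N}\big).\tag{3}$$

Let $h^*\le\bar h$ be a common half-spread that maximises $V$ against itself, and let $\Pi^*$ be the joint profit in this competitive equilibrium. Let $\Pi^\dagger$ be the largest joint profit at a common half-spread. When $\sigma\sqrt{\log N}$ is small, $h^*$ exists and every such $h^*$ equals $a_0+O(\sigma\sqrt{\log N})$ (see Appendix A). By Eq. (3), CCMO's pricing efficiency for an average profit $\bar\Pi$ is then
$$\mathcal E=\frac{\Pi^\dagger-\bar\Pi}{\Pi^\dagger-\Pi^*}=1-\frac{\bar\Pi}{r(a_1)}+O\big(\sigma\sqrt{\log N}\big).\tag{4}$$

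## 3 Model-based quoting

### 3.1 Responding to fixed competitors

The next lemma quantifies the winner's curse. It holds for all $N$ and $\sigma$.

**Lemma 2 (Retreat)** *For every $\mathbf y$ there is a number $B(\mathbf y)$, continuous in $\mathbf y$, such that $\partial_hV>0$ for $h<B(\mathbf y)$ and $\partial_hV<0$ for $h>B(\mathbf y)$. It satisfies*
$$B(\mathbf y)>a_0+\sigma\sum_{j=1}^{N-1}\lambda\Big(\frac{a_0-y_j}{\sigma}\Big).\tag{5}$$

**Proof** In Appendix A.

The best response of LP-$i$ is thus $B_i=\min\{B,\bar h_i\}$. Each rival within $O(\sigma)$ of break-even adds a term of order $\sigma$ to the bound in Eq. (5). The size of a retreat therefore depends on how low best responses can take the rivals beforehand.

Let $b$ be the expected maximum of $N-1$ independent standard normals, and put
$$\xi=\sqrt{\pi/2},\qquad\theta=\lambda(-\xi)=0.2032\ldots,\qquad y_c=a_0+\sigma(b+\xi).$$

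**Lemma 3 (Tightest response)** *(i) For every $\varepsilon>0$ and all sufficiently small $\sigma$, we have $B(\mathbf y)>a_0+\sigma(\xi-\varepsilon)$ for all $N$ and $\mathbf y$.*

*(ii) If $\sigma\to0$, $N\to\infty$ and $\max_j|y_j-y_c|=o(\sigma)$, then $B(\mathbf y)=a_0+\sigma(\xi+o(1))$.*

**Proof** In Appendix A.

### 3.2 Repeated recalibration

CCMO's model-based LP quotes random spreads, fits the model, and adopts the fitted optimum. Algorithm 1 repeats this procedure in successive blocks of periods. As in CCMO, the LP observes only its own half-spread $h$, its own ex-post pricing error $m$, and its own trade indicator $D\in\{-1,0,1\}$.

---

**Algorithm 1: Periodic maximum likelihood for LP-$i$**

**Parameters:** an integer $n_0\ge1$, an initial half-spread $h_i(0)$, and a parameter set $\mathcal A$.

**For** block $k=0,1,2,\dots$, consisting of $n_k^4$ periods with $n_k=n_0+k$:

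1. Privately select $n_k$ test periods uniformly at random.
2. In each test period, quote an independent uniform half-spread from $[0,\bar h_i]$. In all other periods, quote $h_i(k)$.
3. Maximise the likelihood of this block's test data over $\mathcal A$.
4. Let $h_i(k+1)$ maximise the fitted valuation on $[0,\bar h_i]$.

---

The unknown parameters are $N,\delta,\delta_B,\tau,\sigma,\omega_T,h_T$ and all the rivals' half-spreads. We take $\mathcal A$ to be a compact set of admissible values that contains the true market combined with every rival profile in $[0,\bar h]^{N-1}$.

**Definition 1 (Recalibration path)** *A sequence of admissible profiles $\mathbf h(0),\mathbf h(1),\dots$ is a recalibration path if $|h_i(k+1)-B_i(\mathbf h_{-i}(k))|\le\sigma^3$ for all $i$ and $k$.*

The errors are arbitrary within this tolerance. They may come from estimation, or from rounding to fine grids that differ across LPs.

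**Proposition 1** *Fix the market, including $N$ and $\sigma$, and let $\varepsilon>0$. If all LPs run Algorithm 1 on the same blocks and $n_0$ is large enough, then from any initial profile their half-spreads form a recalibration path with probability at least $1-\varepsilon$.*

**Proof** In Appendix A.

## 4 Long-run spreads and the number of competitors

### 4.1 How wide can spreads stay?

A half-spread is *rationalisable* if it survives the repeated deletion of half-spreads that are not best responses to any belief over the surviving rival profiles. Beliefs may be correlated.

In the spirit of Milgrom and Roberts (1990), we call a path *adaptive* if two conditions hold. Every LP revises infinitely often, at times of its own. Each revision is within $\sigma^3$ of a best response to a belief over the rival profiles quoted since some date, and that date tends to infinity. Recalibration paths are adaptive, as are paths on which LPs take turns.

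**Theorem 1 (Linear law)** *For every $\varepsilon\in(0,\theta)$ there are $C_\varepsilon,\sigma_\varepsilon>0$ such that the following hold whenever $\sigma\sqrt{\log N}\le\sigma_\varepsilon$.*

*(i) Every rationalisable half-spread, and every limit point of an LP's half-spread on an adaptive path, lies in $[a_0,\ a_0+\sigma((\theta+\varepsilon)N+C_\varepsilon)]$.*

*(ii) If $N\ge C_\varepsilon$, then $\min\{a_0+(\theta-\varepsilon)N\sigma,\ a_1\}$ is rationalisable for every LP.*

**Proof** In Appendix A.

By Eqs. (3) and (4), the long-run efficiency of every adaptive path tends to 100% when $N\sigma\to0$. As long as $\theta N\sigma$ stays below $\Delta$ by a fixed margin, no adaptive path keeps returning to the monopoly level.

### 4.2 Pseudo collusion with many competitors

Call a profile *wide* if every LP quotes at least $a_1+\eta$. Define
$$\bar r=\frac1\Delta\int_{a_0}^{a_1}r(q)\,dq.$$
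By Lemma 1, $r$ is strictly concave on this interval and vanishes at $a_0$, so $\bar r>r(a_1)/2$.

**Theorem 2 (Profitable cycles)** *Consider a sequence of pairs $(N,\sigma_0)$ with*
$$\sigma_0\sqrt{\log N}\to0\qquad\text{and}\qquad\theta N\sigma_0\ge\Delta+3\eta.$$
*Far enough along the sequence, there is a set $S\subset[\sigma_0,2\sigma_0]$ with the following properties.*

*(i) For each $\sigma\in S$ there is an integer $M$ such that a recalibration path that is wide in block $k$ is wide again in block $k+M$. The average of $\Pi$ over each such cycle is $\bar r+o(1)$, uniformly over $\sigma\in S$ and over paths. The long-run efficiency of these paths therefore tends to*
$$1-\bar r/r(a_1)<1/2.$$

*(ii) If the initial half-spreads are independent and uniform on the LPs' ranges, then with probability at least $1-e^{-cN}$ every recalibration path from them is wide in block 1.*

*(iii) The set $S$ contains an open interval inside $[\sigma_0,(1+o(1))\sigma_0]$. Its Lebesgue measure satisfies*
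$$\frac{|S|}{\sigma_0}\ge1-C\Big(\frac{\log(1/\sigma_0)}{\log N}+\frac1{\sqrt{\log N}}\Big).$$

**Proof** In Appendix A.

Because $\eta$ is arbitrary, Theorems 1 and 2 identify $N\approx\Delta/(\theta\sigma)$ as the sharp threshold for cycles that reach the monopoly level. Further beyond the threshold, such cycles are typical. With $\sigma_0=1/\log N$, for instance, they occur for a share of $[\sigma_0,2\sigma_0]$ that tends to one.

The proof also describes the cycle. After a wide block, every LP moves to within $O(\sigma^2)$ of $a_1$. The LPs then tighten together for a number of blocks of order $1/(\sigma\sqrt{\log N})$, before the winner's curse sends them back. In all but a vanishing share of blocks, each LP quotes above $h^*$ and has a strictly profitable deviation. CCMO's two conditions for pseudo collusion thus hold in those blocks, although the spread is not constant.

Proposition 1 carries the conclusion over to Algorithm 1. Test periods have vanishing density. Blocks within a cycle have asymptotically equal lengths, and one cycle is a vanishing share of the elapsed time. Realised rewards differ from their conditional means by martingale differences of bounded variance. Hence, for $\sigma\in S$, uniform initial spreads and large $n_0$, the realised long-run profit per period is $\delta(\bar r+o(1))$ with probability at least $1-\varepsilon-e^{-cN}$.

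## 5 Discussion

The LPs in the example do not observe rival quotes and need not know $N$. Their initial spreads, ranges and estimation errors may differ. What they share is a calendar, as they would if each recalibrated overnight. The proof of Theorem 2 uses this assumption. For staggered revisions we prove only the upper bound of Theorem 1.

The LPs are also myopic and discard old data. In hindsight, a typical LP would have earned more with a fixed mid-range spread. The example therefore does not conflict with guarantees for no-regret algorithms, or with CCMO's findings for bandit algorithms. It shows that the benefit of additional competitors depends on the learning rule.

For a sense of scale, take $\omega=0.15$, $\rho=0.95$, $s_T=1$ and $\omega_T=\tau$. Then $\Delta\approx0.38$, $\sigma\approx0.034$ and $\Delta/(\theta\sigma)\approx55$. This is far above the typical panel of about five LPs that CCMO report, but below the platform pools of over 90 and over 200 that they mention. The calculation is only indicative, because our theorems are asymptotic. We also give no bound on the sample size that Proposition 1 requires.

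## 6 Conclusion

In the Gaussian OTC model with small idiosyncratic errors, the widest rationalisable spread grows linearly in the number of LPs until it reaches the monopoly level. Best-responding LPs are competitive when $N\sigma$ is small. Past a sharp threshold, LPs who recalibrate together can earn more than half of the monopoly profit indefinitely, even when each fits the correct model. A guarantee of competition for two LPs therefore need not carry over to larger panels.

## A Proofs

We use three standard facts.

- **(F1)** The function $\lambda$ is convex, $\lambda(z)>\max\{z,0\}$, and $0<\lambda'<1$ (Sampford, 1953).
- **(F2)** If the log-density of $X$ has second derivative at most $-k<0$, then $\operatorname{Var}X\le1/k$ (Brascamp and Lieb, 1976). Applying this to the exponential tilts of $X$ gives $\mathbb P(X-\mathbb EX\le-s)\le e^{-ks^2/2}$ for $s\ge0$.
- **(F3)** The maximum of $N-1$ independent standard normals has variance at most 1 and mean $b\le\sqrt{2\log N}$. As $N\to\infty$, $b\sim\sqrt{2\log N}$ and the maximum minus $b$ tends to zero in probability.

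Changing variables to $q=h+\sigma u$ in Eq. (2) and differentiating gives
$$H(h;\mathbf y):=\sigma\,\partial_hV(h;\mathbf y)=\int r(h+\sigma u)\,u\,\phi(u)G(u)\,du.\tag{6}$$
We write $f(y)=B(y,\dots,y)$.

**Proof of Lemma 1** Put $\beta=\omega_T^2/\nu^2\in(0,1)$ and $m(q)=q-\tau^2\lambda(z)/\nu$, so that $r=\bar\Phi(z)m$. By (F1), $m$ is concave, $m'\ge\beta$ and $m(0)<0$. So $m$ has a unique zero $a_0>0$.

For $q\le a_0$ we have $r'=\bar\Phi m'-\phi m/\nu>0$. On $(a_0,\infty)$, the derivative $(\log r)'=m'/m-\lambda/\nu$ decreases strictly from $+\infty$ to $-\infty$. This gives $a_1$ and log-concavity. Concavity of $m$ gives $m(a_0+v)\le-m(a_0-v)$. The same inequality follows for $r$ because $\bar\Phi$ is decreasing.

With $A=h_T/\nu$, direct calculation gives
$$r'=\bar\Phi(z)-\phi(z)(A+\beta z),\qquad\nu r''=\phi(z)\big(z(A+\beta z)-1-\beta\big).$$
Hence $r',r'',r'''$ are bounded. On $[a_0,a_1]$, the inequality $m\ge0$ gives $A+\beta z\ge(1-\beta)(\lambda(z)-z)\ge0$, and $r'\ge0$ gives $A+\beta z\le1/\lambda(z)$. So $z(A+\beta z)<1$ and $r''<0$. ∎

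In particular,
$$r(q)\asymp q-a_0\ \text{ on }[a_0,\bar h],\qquad r'(q)\asymp a_1-q\ \text{ on }[a_0,a_1].\tag{7}$$

**Proof of Lemma 2** Let $g(q)=r(q)\prod_j\bar\Phi((q-y_j)/\sigma)$, so that $V=\mathbb E\,g(h+\sigma u)$. We have $g'>0$ on $(-\infty,a_0]$. On $(a_0,\infty)$, $(\log g)'$ decreases strictly from $+\infty$ to $-\infty$. So $g'$ changes sign once, at some $q_*$. The derivative $\partial_hV$ is a positive multiple of
$$\int g'(q)\exp\Big(\frac{(q-q_*)h}{\sigma^2}-\frac{q^2}{2\sigma^2}\Big)dq.$$
This integral decreases strictly in $h$ from $+\infty$ to $-\infty$. Let $B(\mathbf y)$ be its zero. Continuity of $B$ follows from the strict sign change and the continuity of $H$. Since $V\to0$ as $h\to\infty$, we also have $V(B(\mathbf y);\mathbf y)>0$.

Put $x=(h-a_0)/\sigma$, $x_j=(y_j-a_0)/\sigma$, $\kappa=\sum_j\lambda(-x_j)$ and
$$w(v)=\phi(v-x)\prod_j\bar\Phi(v-x_j).\tag{8}$$
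For $v>0$, convexity of $\lambda$ gives
$$\log\frac{w(v)}{w(-v)}=2xv-\sum_j\int_{-v}^v\lambda(s-x_j)\,ds\le2v(x-\kappa).$$
If $x\le\kappa$, then $w(v)\le w(-v)$, and Lemma 1 yields
$$V=\int_0^\infty\big[r(a_0+\sigma v)w(v)+r(a_0-\sigma v)w(-v)\big]dv\le0.$$
The maximiser therefore has $x>\kappa$. ∎

**Proof of the claim about $h^*$** Let $Z$ be the minimum of $N$ standard normals. Then
$$NH(h;h,\dots,h)=\mathbb E[r(h+\sigma Z)Z]=r(h)\,\mathbb EZ+O(\sigma\log N),$$
and $-\mathbb EZ\asymp\sqrt{\log N}$. This expression is positive at $a_0$ by Lemma 2, and negative at $a_1$ when $\sigma\sqrt{\log N}$ is small. So it has a zero in $(a_0,a_1)$, which is an equilibrium by Lemma 2. Every zero exceeds $a_0$ and satisfies $r(h^*)=O(\sigma\sqrt{\log N})$. Now apply Eq. (7). ∎

**Proof of Lemma 3** Let $h=a_0+\sigma x$ with $x>0$ fixed. Then $H=\mathbb E\,\psi(Y)$, where $Y=\min_j((y_j-h)/\sigma+u_j)$ and
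$$\psi(s)=\int_{-\infty}^sr(h+\sigma u)\,u\,\phi(u)\,du=\sigma r'(a_0)\big[\Phi(s)-(x+s)\phi(s)\big]+O(\sigma^2).$$
The expansion follows from Taylor's theorem at $a_0$ and is uniform in $s$.

(i) We may assume $\varepsilon<\xi$. Take $x=\xi-\varepsilon$. The integrand is positive on $(-\infty,-x)$, negative on $(-x,0)$ and positive on $(0,\infty)$. Hence $\psi>0$ everywhere if $\psi(0)>0$. At $s=0$ the bracket equals $\phi(0)(\xi-x)>0$. So $H>0$ for small $\sigma$, whatever $N$ and $\mathbf y$ are.

(ii) Take $x=\xi+\varepsilon$. By (F3), $Y\to-\varepsilon$ in probability. The bracket is bounded and continuous, and $\xi=1/\lambda(0)$. Therefore
$$\frac{H}{\sigma r'(a_0)}\to\Phi(-\varepsilon)-\xi\phi(\varepsilon)=\phi(\varepsilon)\Big(\frac1{\lambda(\varepsilon)}-\frac1{\lambda(0)}\Big)<0.$$
So eventually $B(\mathbf y)<h$. Combine this with (i). ∎

**Proof of Proposition 1** Constants in this proof may depend on $\mathcal A$ and on the fixed market. Fix an LP. Let $L_\alpha(h,m,D)$ be the density of one test observation under $\alpha\in\mathcal A$. It is continuous in $\alpha$. Given $(h,m)$, each value of $D$ has probability at least $e^{-C(1+m^2)}$, by Gaussian tail bounds and compactness. Thus $|\log L_\alpha|\le C(1+m^2)$. All the laws $L_\alpha$ are also bounded by a constant multiple of one law whose $m$-marginal is Gaussian.

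The law of an observation determines the valuation, because $\delta V(h)=\mathbb E[\,h|D|+mD\mid h\,]$. It therefore determines the unique maximiser $B_i(\alpha)$, which is continuous in $\alpha$. The Kullback–Leibler divergence is continuous by dominated convergence. It is positive on the compact set of pairs with $|B_i(\alpha)-B_i(\alpha')|\ge\sigma^3$, where $\sigma$ is the true value. So it is at least some $3\gamma>0$ there.

Cover $\mathcal A$ by finitely many sets, on each of which the oscillation of $\log L_\alpha$ has mean at most $\gamma/2$ under every law in the family. The upper and lower envelopes of $\log L_\alpha$ on these sets are uniformly sub-exponential. Apply Bernstein's inequality to them. With probability at least $1-Ce^{-cn}$, the average log-likelihood of $n$ independent observations is within $\gamma$ of its mean for all $\alpha$ at once. The fitted law then has divergence at most $2\gamma$ from the true law. The fitted optimum is therefore within $\sigma^3$ of the best response.

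In block $k$, two LPs share a test period with probability at most $N^2/n_k^2$. Outside this event, each LP's test data coincide with the independent sample it would have obtained against static rivals. The total failure probability is at most $\sum_k(NCe^{-cn_k}+N^2/n_k^2)$, which is below $\varepsilon$ for large $n_0$. ∎

**Proof of Theorem 1** (i) Choose $\gamma\in(0,1/2)$ with $\lambda(4\gamma-\xi)\le\theta+\varepsilon$, and put $U=a_0+\sigma((\theta+\varepsilon)N+C_\varepsilon-1)$. We claim that, for large $C_\varepsilon$ and small $\sigma$,
$$\min_jy_j\ge a_0+\sigma(\xi-2\gamma)\quad\Longrightarrow\quad B_i(\mathbf y)\le\max\{\max_jy_j-\sigma,\ U\}.\tag{9}$$
Let $h$ be the bound on the right. We may assume $h\le\bar h$, and it suffices to show $H(h;\mathbf y)<0$.

Let $v$ have density proportional to $w$ in Eq. (8), with mean $\mu$. By (F2), $\operatorname{Var}v\le1$. We have
$$(\log w)'(v)=x-v-\sum_j\lambda(v-x_j).$$
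This expression has mean zero, and $x_j\le x+1$ for all $j$. Jensen's inequality gives $x-\mu\ge\lambda(\mu-x-1)$, which implies $x-\mu\ge\lambda(-2)$.

If $C_\varepsilon\ge2+1/\gamma$, then $(\log w)'\ge1/\gamma$ on $(-\infty,2\gamma]$. Integration by parts gives $\mathbb E(2\gamma-v)^+\le\gamma$, so $\mu\ge\gamma$. Together, the two bounds give $\mu(x-\mu)\ge\min\{\gamma,\lambda(-2)\}\,x/2$.

Now $H$ has the sign of
$$\operatorname{Cov}\big(r(a_0+\sigma v),v\big)-(x-\mu)\,\mathbb E\,r(a_0+\sigma v)\le C\sigma-(x-\mu)(c\sigma\mu-C\sigma^2),$$
where we used Eq. (7) and the bounds on $r'$ and $r''$. For small $\sigma$, the right-hand side is at most $\sigma(C-c\mu(x-\mu)/2)$. This is negative for large $C_\varepsilon$, since $x\ge C_\varepsilon-1$. This proves Eq. (9).

By Lemma 2, a best response to a belief lies between the infimum and the supremum of $B_i$ over the belief's support. By Lemma 3(i), the first round of deletion removes everything below $a_0+\sigma(\xi-\gamma)$. By Eq. (9), each later round lowers the upper bound by $\sigma$ until it reaches $U$.

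On an adaptive path, all half-spreads eventually exceed $a_0+\sigma(\xi-2\gamma)$. Let $Y$ be the limit superior of the largest half-spread. Eventually all beliefs are supported below $Y+\sigma/2$. Then Eq. (9) gives $Y\le\max\{Y-\sigma/2,U\}+\sigma^3$, so $Y\le U+\sigma^3$.

(ii) Let $T=\min\{a_0+(\theta-\varepsilon)N\sigma,a_1\}$ and $J=[f(y_c),T]$. For large $N$ and small $\sigma\sqrt{\log N}$, Lemma 3(ii) gives $y_c\in J$. Together with Eq. (5), it also gives $f(f(y_c))\ge T$. By continuity, $f(J)\supset J$. So every point of $J$ is a best response to a common half-spread in $J$, and no point of $J$ is ever deleted. ∎

The proof of Theorem 2 needs a precise description of the undercutting phase. From here on we assume the hypotheses of that theorem, take $\sigma\in[\sigma_0,2\sigma_0]$, and work far enough along the sequence. Thus $b\to\infty$, $\sigma b\to0$ and $\Delta/\sigma\le N$.

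**Lemma 4 (Undercutting)** *There is a constant $L\ge3$ with the following property. Let $y\in[a_0+\sigma(b+2L),a_1]$, $h=f(y)$ and $d=(y-h)/\sigma$. Put*
$$z=\frac{\min\{h-a_0,\ a_1-h\}}{\sigma},\qquad\chi(h)=\frac1{z\sqrt{\log z}}.$$

*(a) We have $h>a_0+\sigma L$ and $b<d\le Cb$. As $h$ ranges over a fixed compact subset of $(a_0,a_1)$, the values of $d$ differ from one another by a bounded amount.*

*(b) The map $f$ is continuously differentiable in $(y,\sigma)$, with $|\partial_yf-1|\le C\chi(h)\le1/2$ and $-\partial_\sigma f\asymp d$.*

*(c) If $\max_j|y_j-y|\le e\sigma$ with $0<e\le1/b$, then $|B(\mathbf y)-h|\le(1+C\chi(h))\,e\sigma$.*

**Proof** The constants $c,C$ below do not depend on $L$, which is chosen last.

*Step 1: an auxiliary density.* Let $G_0=\bar\Phi^{N-1}$, $g_0=-G_0'$ and $p(s)=\int\phi(u)g_0(u-s)\,du$. Then $p$ is the density of a standard normal plus an independent maximum of $N-1$ standard normals. By (F3) and Chebyshev's inequality,
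$$p(b+2)\ge\tfrac34\phi(4),\qquad\int\phi(u)G_0(u-s)\,du\ge\tfrac12\quad\text{for }s\ge b+2.$$

Let $Q_s$ be the law with density $\phi(u)g_0(u-s)/p(s)$. Its log-density has second derivative at most $-2$. Its mean is $t(s)=-p'(s)/p(s)$. By (F2), $t'=1-\operatorname{Var}Q_s\in[1/2,1]$. Integrating $t$ from the mode of $p$ gives $t^2/2\le\log(\max p/p)\le t^2$. Since $c\le p(b+2)\le\max p\le1$, we obtain $|t(b+2)|\le C$ and
$$ce^{-t(s)^2}\le p(s)\le e^{-t(s)^2/2}\ \text{ for all }s,\qquad t(s)\ge\frac{s-b}2-C\ \text{ for }s\ge b+2.\tag{10}$$
When $t(s)\ge0$, the tail bound in (F2) also gives
$$\mathbb E_{Q_s}\max\{-u,0\}\le e^{-t(s)^2}\le Cp(s).\tag{11}$$

*Step 2: part (a).* The value of $H$ at a half-spread $q$, when all rivals quote $q+\sigma s$, is
$$H_0(q,s,\sigma)=\int r(q+\sigma u)\,u\,\phi(u)G_0(u-s)\,du=-p(s)r(q)+\sigma m_2(s)r'(q)+O(\sigma^2).\tag{12}$$
Here $m_2(s)=\int u^2\phi(u)G_0(u-s)\,du$. For $s\ge b+2$, the weight $\phi(u)G_0(u-s)$ has mass at least $1/2$ and is at most $\phi(u)$. So $m_2(s)\in[c,1]$.

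At $q=y-\sigma(b+2)$, Eq. (12) is at most $-c\sigma(2L-2)+C\sigma$. At $q=a_0+\sigma L$ we have $s\ge b+L$, and Eq. (12) is at least $c\sigma-C\sigma Le^{-(L/2-C)^2/2}$. For large $L$, the first bound is negative and the second is positive. Lemma 2 then gives $x:=(h-a_0)/\sigma>L$ and $d>b+2$.

Since $a_1-h\ge\sigma b$, we have $z\ge L$, and the remainder in Eq. (12) is negligible against $\sigma r'(h)$. The equation $H_0(h,d,\sigma)=0$ and Eq. (7) yield
$$p(d)\asymp(a_1-h)/x,\qquad\text{and hence}\qquad c/x^2\le p(d)\le C/x.\tag{13}$$
For the lower bound, either $a_1-h\ge\Delta/2$, or $x\ge\Delta/(2\sigma)$ and $a_1-h\ge\sigma\ge c/x$.

For large $L$, Eqs. (10) and (13) give $t:=t(d)\asymp\sqrt{\log x}$ and $t\ge2$. Because $x\le N$, we get $t\le Cb$ and $d\le Cb$. On a fixed compact subset of $(a_0,a_1)$, the ratio $p(d)/\sigma$ is bounded above and away from zero. Between the corresponding values of $d$ we have $(\log p)'\le-2$, so these values differ by a bounded amount.

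*Step 3: part (b).* Consider $|q-h|\le\sigma$ and $|s-d|\le3/b$. In this neighbourhood, $t(s)\asymp t$, $p(s)\asymp p(d)$ and $r(q)\asymp r(h)$. Put $\Gamma=p(d)r(h)t\asymp\sigma t(a_1-h)$. Differentiating under the integral gives
$$\partial_sH_0=p(s)\big(r(q)t(s)+O(\sigma t^2)\big)\asymp\Gamma,$$
because $\sigma t/r(h)\le C\sqrt{\log x}/x$ is small for large $L$. Likewise,
$$\sigma|\partial_qH_0|\le C\sigma\big(p(d)(a_1-h)+\sigma\big)\le C\chi(h)\Gamma,\qquad\sigma|\partial_\sigma H_0|\le C\sigma(a_1-h)\le C\Gamma.$$
The implicit function theorem, applied to $H_0(f,(y-f)/\sigma,\sigma)=0$, gives
$$\partial_yf=\Big(1-\frac{\sigma\partial_qH_0}{\partial_sH_0}\Big)^{-1},\qquad\partial_\sigma f=-\partial_yf\,\Big(d-\frac{\sigma\partial_\sigma H_0}{\partial_sH_0}\Big).$$
Part (b) follows, since $\chi(h)\le1/L$ and $d\to\infty$.

*Step 4: part (c).* Write $\chi=\chi(h)$ and $e'=(1+K\chi)e$. The constant $K$ is chosen below, and $L\ge K$ ensures $e'\le2e$.

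Take $q=h+\sigma e'$. The gaps $(y_j-q)/\sigma$ lie in $[s_-,s_+]$, where $s_\pm=d-e'\pm e$. Thus $G_0(u-s_-)\le G(u)\le G_0(u-s_+)$. The factor $r(q+\sigma u)u$ is negative only when $a_0<q+\sigma u<q$, and there its absolute value is at most $r(q)|u|$. Hence
$$H(q;\mathbf y)\le H_0(q,s_+,\sigma)+r(q)\int_{s_-}^{s_+}p(s)\,\mathbb E_{Q_s}\max\{-u,0\}\,ds.$$
By Eqs. (11) and (13), the last term is at most $Ce\,r(h)p(d)^2\le Ce\chi\Gamma$. Since $s_+=d-K\chi e$, Step 3 bounds the first term by $(C-cK)e\chi\Gamma$. For a large constant $K$ the sum is negative, so $B(\mathbf y)<h+\sigma e'$.

Now take $q=h-\sigma e'$ and $s_\pm=d+e'\pm e$. The same comparison gives
$$H(q;\mathbf y)\ge H_0(q,s_-,\sigma)-Ce\chi\Gamma\ge(cK-C)e\chi\Gamma>0.$$
So $B(\mathbf y)>h-\sigma e'$. ∎

**Proof of Theorem 2** Fix $L$ as in Lemma 4.

*Step 1: a reference orbit.* Put $q_0=a_1$, $q_{k+1}=f(q_k)$ and $x_k=(q_k-a_0)/\sigma$. Stop at the first index $k^*$ with $x_{k^*}<b+2L$. By Lemma 4(a), $x_{k^*}>L$ and $k^*\asymp1/(\sigma b)$. Successive points are more than $\sigma b$ apart. Counting them from each end of $[a_0,a_1]$ gives
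$$\sum_{k=1}^{k^*}\chi(q_k)\le1+2\sum_{1\le j\le\Delta/\sigma}\frac1{jb\sqrt{\log(jb)}}\le1+\frac{C\sqrt{\log N}}{b}\le C.\tag{14}$$
So products of the factors $\partial_yf$, or $1+C\chi$, along any part of the orbit lie in $[c,C]$.

*Step 2: every path from a wide profile follows this orbit.* Suppose that all rivals quote at least $a_1+\eta$, and let $|h-a_1|\le\eta/2$. Then $1-G(u)\le N\Phi(u-\eta/(2\sigma))$. Gaussian integration by parts gives
$$H=\sigma\,\mathbb E\,r'(h+\sigma u)+O(Ne^{-c/\sigma^2})=\sigma r'(h)+O(\sigma^3),$$
because $\log N=o(\sigma^{-2})$. Since $r''(a_1)<0$, all LPs are within $C\sigma^2$ of $q_0$ in the next block.

Let $e_k\sigma$ be their largest distance from $q_k$ after $k$ further blocks. While $k<k^*$ and $e_k\le1/b$, the caps $\bar h_i$ do not bind and Lemma 4(c) gives
$$e_{k+1}\le(1+C\chi(q_{k+1}))\,e_k+\sigma^2.$$
By Eq. (14) and induction, $e_k\le C(\sigma+k\sigma^2)\le C\sigma\le1/b$ for all $k\le k^*$.

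*Step 3: the return.* Let $\hat x>0$ solve $\sigma_0(N-1)\phi(\hat x)=\Delta+2\eta$. It exists because $\phi(0)>\theta$. Let $S$ be the set of $\sigma\in[\sigma_0,2\sigma_0]$ for which
$$\text{(A)}\quad x_{k^*}\le\hat x-1\qquad\text{or}\qquad\text{(B)}\quad|x_{k^*}-b-\xi|<1/b.$$

In case (A), all LPs end the descent below $a_0+\sigma\hat x$. Since $\lambda(-\hat x)\ge\phi(\hat x)$, Eq. (5) gives $B_i\ge a_1+2\eta$ for every LP. The next profile is wide, and $M=k^*+2$.

In case (B), all LPs end the descent within $o(\sigma)$ of $y_c$. By Lemma 3(ii), they next quote $a_0+\sigma(\xi+o(1))$. Eq. (5) then gives
$$B>a_0+\sigma(N-1)(\theta-o(1))\ge a_1+2\eta.$$
The following profile is wide, and $M=k^*+3$.

*Step 4: the average profit.* Fix a small $\gamma>0$. By Lemma 4(a), the steps of the orbit inside $[a_0+\gamma,a_1-\gamma]$ have equal lengths up to a factor $1+o(1)$. All steps have length $\asymp\sigma b$, so the share of points outside this interval is at most $C\gamma+o(1)$.

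Letting $\gamma\to0$ shows that the empirical distribution of $q_0,\dots,q_{k^*}$ converges to the uniform distribution on $[a_0,a_1]$, uniformly in $\sigma$. A cycle has at most two other blocks, and $\Pi$ is bounded in them. By Step 2 and Eq. (3), the cycle average of $\Pi$ is $\bar r+o(1)$. With Eq. (4), this proves (i).

*Step 5: the initial profile.* By (F1), a rival quoting at most $a_0/2$ adds at least $a_0/2$ to the bound in Eq. (5). So the next profile is wide whenever at least $1+2(\Delta+2\eta)/a_0$ LPs start in $[0,a_0/2]$. This number is a constant. Each LP starts there independently with probability at least $a_0/(2\bar h)$. A binomial tail bound proves (ii).

*Step 6: the size of $S$.* Let $I_k=\{\sigma\in[\sigma_0,2\sigma_0]:k^*(\sigma)\ge k\}$. On $I_k$, the chain rule, Lemma 4(b) and Eq. (14) give
$$-\frac{dq_k}{d\sigma}\asymp\sum_{j<k}\frac{q_j-q_{j+1}}\sigma=\frac{a_1-q_k}\sigma.$$
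Therefore
$$-\frac{dx_k}{d\sigma}=-\frac1\sigma\frac{dq_k}{d\sigma}+\frac{q_k-a_0}{\sigma^2}\asymp\frac1{\sigma_0^2}.\tag{15}$$
Since $I_{k+1}=\{\sigma\in I_k:x_k\ge b+2L\}$, induction shows that each non-empty $I_k$ is a closed interval with left endpoint $\sigma_0$.

Take $k=k^*(\sigma_0)-1$, so that $b+2L\le x_k(\sigma_0)\le Cb$. Because $x_k>0$ on $I_k$, Eq. (15) shows that $I_k$ has length at most $C\sigma_0^2b=o(\sigma_0)$. At its right endpoint we must have $x_{k-1}=b+2L$, and so $x_k<2L<b$. Hence $x_k$ passes through $b+\xi$ in the interior of $I_k$. Near that point, $k^*=k$ and (B) holds. This gives the open interval.

Finally, if $\sigma\notin S$, then $x_k(\sigma)\in W:=(\hat x-1,\ b+2L)$ for some $k\le\Delta/(\sigma_0b)$ with $\sigma\in I_k$. By Eq. (15), each $k$ accounts for a set of measure at most $C\sigma_0^2|W|$. So $1-|S|/\sigma_0\le C|W|/b$. We have $b\le\sqrt{2\log N}$ and $\hat x^2\ge2\log N-C\log(1/\sigma_0)$. Thus
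$$|W|\le C+C\,\frac{\log(1/\sigma_0)}{\sqrt{\log N}},$$
which proves (iii). ∎

## References

Battigalli, P., and M. Siniscalchi, 2003, "Rationalizable bidding in first-price auctions," *Games and Economic Behavior*, 45, 38–72.

Bichler, M., J. Durmann, and M. Oberlechner, 2024, "Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion," arXiv:2412.15707.

Brascamp, H. J., and E. H. Lieb, 1976, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, 22(4), 366–389.

Capen, E. C., R. V. Clapp, and W. M. Campbell, 1971, "Competitive bidding in high-risk situations," *Journal of Petroleum Technology*, 23(6), 641–653.

Cartea, Á., P. Chang, M. Mroczka, and R. Oomen, 2022, "AI driven liquidity provision in OTC financial markets," working paper, May 2022.

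Cooper, W. L., T. Homem-de-Mello, and A. J. Kleywegt, 2015, "Learning and pricing with models that do not explicitly incorporate competition," *Operations Research*, 63(1), 86–103.

Dekel, E., and A. Wolinsky, 2003, "Rationalizable outcomes of large private-value first-price discrete auctions," *Games and Economic Behavior*, 43, 175–188.

Dennert, J., 1993, "Price competition between market makers," *Review of Economic Studies*, 60(3), 735–751.

Edgeworth, F. Y., 1925, "The pure theory of monopoly," in *Papers Relating to Political Economy*, vol. 1. Macmillan.

Hansen, K. T., K. Misra, and M. M. Pai, 2021, "Frontiers: Algorithmic collusion: Supra-competitive prices via independent algorithms," *Marketing Science*, 40(1), 1–12.

Kephart, J. O., J. E. Hanson, and A. R. Greenwald, 2000, "Dynamic pricing by software agents," *Computer Networks*, 32(6), 731–752.

Maskin, E., and J. Tirole, 1988, "A theory of dynamic oligopoly, II: Price competition, kinked demand curves, and Edgeworth cycles," *Econometrica*, 56(3), 571–599.

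Milgrom, P., and J. Roberts, 1990, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, 58(6), 1255–1277.

Nadav, U., and G. Piliouras, 2010, "No regret learning in oligopolies: Cournot vs. Bertrand," in *Symposium on Algorithmic Game Theory*. Springer.

Onger, M., and L. Foscari, 2026, "Equilibria and learning in competitive market making," arXiv:2610.30891.

Oomen, R., 2017, "Execution in an aggregator," *Quantitative Finance*, 17(3), 383–404.

Sampford, M. R., 1953, "Some inequalities on Mill's ratio and related functions," *Annals of Mathematical Statistics*, 24(1), 130–132.

Theocharis, R. D., 1960, "On the stability of the Cournot solution on the oligopoly problem," *Review of Economic Studies*, 27(2), 133–134.

Wu, Y., and A. Zeevi, 2026, "Oblivious learning and collusive pricing," arXiv:2606.05363.
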